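# Distributed Adaptive Gradient Tracking over an Unknown Network: Linear Speedup and the Price in Time-Averaged Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic non-convex optimization by $n$ nodes that know no constant of their network or of their cost functions. The local costs are $L$-smooth and arbitrarily heterogeneous, the initial gap is at most $\Delta$, and the gradient variance is at most $\sigma^2$. The nodes share a clock and a starting point, and communicate through time-varying doubly stochastic weights with mixing time $\tau$. We give an adaptive gradient tracking algorithm whose expected squared gradient norm, averaged over the nodes and the first $T$ rounds, is at most $C\sqrt{\Delta L\sigma^2/(nT)}+B/T$ for every $T$, with $C$ an absolute constant. The first term is the minimax rate of tuned algorithms. The constant $B$ is independent of $T$, polynomial in the problem constants, and $\tilde O(\tau^2)$ in the network. A coordinate-wise version covers sparse gradients. For this time-averaged measure the square is necessary: if an algorithm does not know the network and has an $O(1/T)$ noiseless rate on one node, then its worst-case remainder is $\Omega(\tau^2/T)$.

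## I. Introduction

In distributed optimization, the nodes of a network minimize the average of their costs by exchanging messages with their neighbors. Gradient tracking (GT) [4], [5] removes the bias caused by heterogeneous costs. For smooth stochastic non-convex problems, GT with minibatches and repeated gossip attains the rate $\sqrt{\Delta L\sigma^2/(nT)}$ plus a network term of order $1/T$, up to logarithms [9], [10]. The leading term is optimal [8], and its factor $1/n$ is called linear speedup. These algorithms are tuned using the constants of the problem and of the network.

Adaptive gradient algorithms [2], [3] are meant to reduce such tuning and to exploit sparse gradients. Distributed versions either average the second-moment estimates [7] or compute them from the GT estimator [6]. Han, Liu, Lin and Xia [1] analyzed the second design for non-convex costs, with clipped second moments. They proved a time-averaged bound $O(1/T+\sigma^2)$ under bounded gradients and a stepsize condition involving the smoothness and the spectral gap. This bound does not vanish, and it shows neither reduced tuning nor a gain from sparsity.

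Other distributed algorithms avoid some of the constants. Backtracking methods do so for convex costs with exact gradients [11]. The closest work in our setting is D-NASA [12], which needs neither $L$ nor the spectral gap. It bounds the average gradient norm by $O((\Delta+L+\sigma)/(nT)^{1/4})$ plus lower-order terms. Its stepsizes use $n$ and $T$, and its rate does not improve when $\sigma=0$. The authors presume that linear speedup is impossible without any problem information [12, Remark 3.2]. The recent method NBCLT [13] also uses $n$ and $T$, and starts with an exact average.

On one machine, grid search matches tuned stochastic gradient descent up to logarithms under bounded noise [14]–[16], and the optimal powers of $T$ are attainable without knowing the constants [17]. The grid-search guarantees concern a selected output. They do not control the estimates that the nodes hold while they run, which is what [1] measures.

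This paper asks how much is lost in that time-averaged sense when the nodes know nothing. The contributions are as follows.

- (a) We propose a GT-based adaptive algorithm that restarts when its second moment becomes large, instead of clipping it. It uses none of $n,\tau,L,\Delta,\sigma,T$. In each round a node draws at most one sample and sends two vectors and three scalars.
- (b) Under smoothness, bounded variance and doubly stochastic mixing, it attains the tuned leading term with an absolute constant, and the rate $O(1/T)$ without noise (Theorem 1). In particular, linear speedup needs no problem information. The remainder is polynomial in the problem constants. Its network dependence is $\tilde O(\tau^2)$ in general, and $\tilde O((1-\rho)^{-1-\delta})$ for fixed symmetric weights with spectral gap $1-\rho$, where $\delta\in(0,1]$ is a design constant.
- (c) We prove that the exponent $2$ is optimal for the time-averaged measure, among all algorithms that do not know the network and have an $O(1/T)$ noiseless rate on one node (Theorem 2). On the same networks, informed algorithms have exponent $1$. For fixed weights we prove the bound $\Omega((1-\rho)^{-1})$ within a class of symmetric algorithms that contains the usual gossip methods.

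**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $J=\mathbf 1_n\mathbf 1_n'/n$. For vectors $x_1,\dots,x_n$, we write $\mathbf x$ for their stack, $\bar x$ for their mean, and $\tilde{\mathbf x}=\mathbf 1_n\otimes\bar x$. The $d$ coordinates are divided into $m$ fixed groups, $z^{(j)}$ is the part of $z$ in group $j$, and $\|z\|_*=\sum_j\|z^{(j)}\|$. Thus $\|\cdot\|_*$ is the Euclidean norm for $m=1$ and the $\ell_1$ norm for $m=d$. The letter $C$ denotes absolute constants that may change from line to line.

## II. Problem formulation

The nodes seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)],\qquad x\in\mathbb R^d. \tag{1}$$
They start from a common point $x_0$ and work in synchronous rounds $t=1,2,\dots$. In round $t$, node $i$ may evaluate one stochastic gradient, and it receives a message from each node $i'$ with $[A_t]_{ii'}>0$.

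**Assumption 1.** We have $f(x_0)-\inf f\le\Delta$, with $\Delta>0$. There are $L_1,\dots,L_m>0$ such that $\|\nabla f_i(x)-\nabla f_i(y)\|_{\Lambda^{-1}}\le\|x-y\|_\Lambda$ for all $i,x,y$, where $\|z\|^2_{\Lambda^{\pm1}}=\sum_jL_j^{\pm1}\|z^{(j)}\|^2$.

**Assumption 2.** Samples are independent across nodes and rounds. For every $x$, the gradient $\nabla F_i(x,\xi_i)$ is unbiased and $\mathbb E\|(\nabla F_i(x,\xi_i)-\nabla f_i(x))^{(j)}\|^2\le\sigma_{ij}^2$.

Put $L=\sum_jL_j$, $\sigma_j^2=\frac1n\sum_i\sigma_{ij}^2$ and $\sigma=\sum_j\sigma_j$. We will often use
$$\|z\|\le\|z\|_*\le\min\{\sqrt m\|z\|,\sqrt L\|z\|_{\Lambda^{-1}}\},\qquad\|z\|_\Lambda\le\sqrt L\|z\|. \tag{2}$$

**Remark 1.** For $m=1$ these are the usual smoothness and variance assumptions. For $m=d$ they are coordinate-wise assumptions of the kind used in [18], [19]. Neither the gradients nor the heterogeneity are assumed bounded.

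**Assumption 3.** The matrices $A_t$ are deterministic, nonnegative and doubly stochastic. There is an integer $\tau\ge1$ with $\|A_{t+\tau-1}\cdots A_t-J\|\le1/2$ for all $t$.

A product $P$ of $l$ consecutive matrices therefore satisfies
$$\|P-J\|\le2^{-\lfloor l/\tau\rfloor}. \tag{3}$$
Let $D\ge1$ be the *flooding time*, the number of rounds within which a relayed message reaches all nodes from any node and any starting round. By (3), $D\le\tau\lceil\log_22n\rceil$.

The network is *contracting* if $\|A_t-J\|\le\rho<1$ for all $t$. In that case we take $\tau=\lceil1/(1-\rho)\rceil$. Put $\kappa=1$ for contracting networks and $\kappa=2$ otherwise.

Let $x_{t,i}$ be the estimate of node $i$ at the beginning of round $t$. Our metric is $\mathcal R_T/T$, where
$$\mathcal R_T=\sum_{t=1}^T\frac1n\sum_{i=1}^n\mathbb E\|\nabla f(x_{t,i})\|_*^2. \tag{4}$$
The consensus error is treated in Corollary 1.

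## III. Algorithm Design

Fix $\delta\in(0,1]$, for example $\delta=1/2$. Each node holds a *label* $\pi=(K,\hat\Delta,\hat L)$, whose *window* $K\in\{1,2,4,\dots\}$ is both a batch size and a number of gossip steps. The label determines
$$q=K^{\delta/11},\qquad M=q^5,\qquad\eta=\sqrt{\hat\Delta/\hat L}. \tag{5}$$
The guesses $\hat\Delta,\hat L$ belong to $\{q^{-1},2q^{-1},4q^{-1},\dots\}\cap[q^{-1},q]$. Labels are ordered lexicographically.

Under window $K$, the rounds are divided into *iterations* $\{6Kk+1,\dots,6K(k+1)\}$, each consisting of three *stages* of $2K$ rounds. A node that *adopts* a label in round $t$ resets its variables to
$$x=y=x_0,\quad s=g=u=0,\quad v_1=\dots=v_m=(M/m)^2,\quad p=c=e=0. \tag{6}$$
It is *passive* until the end of the iteration containing round $t+1$, and *active* afterwards.

The numbers $\omega_{t,i}$ below are uniform on $[0,1]$, independent across rounds and independent of the samples. They may be private or common to the nodes.

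**Algorithm 1: Restarted GT-based adaptive gradient algorithm (node $i$)**

Adopt $(1,1,1)$ in round $0$. In each round $t\ge1$:

1. Send $(\pi,y,s)$. If larger labels arrive, adopt the largest. Read every message whose label is smaller than the current one, including your own, as $(y,s)=(x_0,0)$.
2. Set $y\leftarrow\sum_{i'}[A_t]_{ii'}y_{i'}$ and $s\leftarrow\sum_{i'}[A_t]_{ii'}s_{i'}$, using the messages. If active, add $\sum_{i'}[A_t]_{ii'}\|y_{i'}-y\|^2$ to $e$.
3. If active and in the first half of a stage, draw a stochastic gradient. Draw it at $x$ in stages 1 and 2, and at $x-\omega_{t,i}u$ in stage 3. After the $K$-th draw, let $g^+$ be the mean of these draws, and set $s\leftarrow s+g^+-g$ and $g\leftarrow g^+$.
4. If active and at the end of a stage, update as follows.
   - Stage 1: $v_j\leftarrow v_j+\|s^{(j)}\|^2$ and $u^{(j)}\leftarrow\eta s^{(j)}/\sqrt{v_j}$ for all $j$.
   - Stage 2: $c\leftarrow c+\langle s,u\rangle$.
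   - Stage 3: $p\leftarrow p+\langle s,u\rangle$ and $c\leftarrow c-\langle s,u\rangle$.
5. At the end of an iteration, set $y\leftarrow y-u$ and $x\leftarrow y$. Then apply the first rule whose condition holds, if any.
   - *Energy alarm* ($\sum_j\sqrt{v_j}>2M$) or *disagreement alarm* ($e>\eta^2$): adopt the smallest label with window $2K$.
   - *Progress alarm* ($p>\hat\Delta$): adopt $(K,2\hat\Delta,\hat L)$.
   - *Curvature alarm* ($c>\hat\Delta$): adopt $(K,\hat\Delta,2\hat L)$.

   If a doubled guess would exceed $q$, adopt the smallest label with window $2K$ instead.

Here $x$ is the local estimate, $s$ is the GT estimator and $v$ is the adaptive vector. The scalar $p$ estimates the decrease of $f$ since the last restart. The scalar $c$ estimates how much of the predicted decrease was lost to curvature.

**Remark 2.** The algorithm never estimates $n$ or $\tau$, and it may keep a window that is too short for the network to mix. The trackers are then inaccurate, but their mean is still the mean of the local minibatch gradients. Hence, as long as no energy alarm occurs, the sum of squares of those means is bounded. This replaces the descent argument on short windows.

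**Remark 3.** Several ingredients are known. The second moment is computed from the tracker in [1], [6]. Minibatches are paired with repeated gossip in [9], [10], and stepsizes are agreed by min-consensus in [11]. Estimating a function difference at a random point of a segment comes from [20], [21], and evaluating a step with an independent gradient appears in [22]. The restarts are a form of the doubling trick.

## IV. Convergence Analysis

Assumptions 1–3 hold until Theorem 2. Let $\zeta=\max_i\|\nabla f_i(x_0)\|$ and
$$\lambda=1+2\ln2m,\quad\ell=\ln\big(2nm\tau(1+\zeta)\big),\quad Q=\max\Big\{2,\Delta,\frac1\Delta,\lambda L,\frac1L,\frac{\lambda\sigma}{\sqrt n}\Big\}. \tag{7}$$
The notation $\tilde O$ hides powers of $\ell$. For a given label, put $\nu_j=2\sigma_j/\sqrt{nK}$, $\nu=\sum_j\nu_j$ and $Z=\lambda L^2\eta^2$.

Nodes change labels at different times, so we analyze each label through an auxiliary process. Fix $\pi$, and let $W_i$ be the first round in which node $i$ adopts a label $\ge\pi$. In the *reference execution* of $\pi$:

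- all nodes start from (6), hold $\pi$ forever, and use the same random draws as in the real execution;
- node $i$ is passive until the end of the iteration containing round $W_i+1$;
- after its first alarm, a node does not reset but uses $u=0$.

For this execution, $x_{k,i}$ and $u_{k,i}$ denote the estimate and the step in iteration $k$. Define
$$r_k=\Big(\frac Ln\sum_i\|x_{k,i}-\bar x_k\|_\Lambda^2\Big)^{1/2},\qquad z_k=\|\nabla f(\bar x_k)\|_*+r_k. \tag{8}$$
Let $k_0$ be the iteration containing round $\min_iW_i+1$, and let $k_1$ be the first iteration in which all nodes are active. Let $k_2\le\infty$ be the first iteration $k\ge k_1$ by the end of which some alarm has occurred. Put $h=1+\lceil D/(6K)\rceil$. If all $W_i$ are infinite, the sums below are empty.

**Lemma 1** (Reference execution). A node that holds $\pi$ has the same variables in the real and reference executions. Moreover, $k_1\le k_0+h$, and $\pi$ is held at the beginning of a round only in iterations $k_0\le k<k_2+h$.

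**Lemma 2** (Cost of any label). The following holds, also conditionally on the history before iteration $k_1$:
$$\mathbb E\sum_{k_0\le k<k_2+h}z_k^2\le C\Big[M^2+\nu^2+h\Delta L+\big(h^2+(\tau/K)^\kappa\big)Z\Big]. \tag{9}$$

*Proof.* Both lemmas are proved in Appendix B. ∎

The bound (9) does not depend on the horizon, but it is too weak for large windows. Fix $T$, put $S=\sigma\sqrt{T/n}$, and call a window *long* if
$$K\ge K_*:=\max\{(C_0Q)^{11/\delta},\ C_0\tau\ell,\ S^{1/3}\}, \tag{10}$$
where $C_0$ is a large absolute constant. Other windows are *short*. With $H=\lceil T/(6K)\rceil$, a long window satisfies
$$K\ge\max\{D,\tau,q^{11}\},\quad q\ge C_0Q,\quad\lambda\nu\le2q^{-9/2}\le1,\quad H\nu^2\le\frac{4S^2}{K^2}+4\le8K^4. \tag{11}$$

Put $\theta=2^{-\lfloor K/\tau\rfloor}$ and $Y=2nm(1+\zeta)K$. We write $\varepsilon$ for any number of the form $\theta Y^C$. Only finitely many such numbers occur, and their exponents do not depend on $C_0$. Since $\ln Y\le\ell+\ln(K/\tau)$, we can choose $C_0$ so that each of them is at most $1/Y\le q^{-11}$.

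**Lemma 3** (Synchronization). From the first adoption of a long window, the execution alternates between *pauses* and *runs*.

- In a run, all nodes hold one label and are active from the same iteration, starting from (6). The run ends with its first alarm. The next run has the largest label adopted at that moment.
- The pause after a run with window $K$ lasts at most $12K$ rounds. During it, each node is at $x_0$ or at its last estimate from that run.
- The first pause lasts at most $12K_*$ rounds. During it, each node holds a short window or is at $x_0$.

Lemmas 4–6 concern one run that begins by round $T$, and all expectations in them are conditional on the history before it. Number its iterations $1,2,\dots$. Let $N\le H$ be its last iteration or the one containing round $T$, whichever comes first.

Let $s_{k,i},s'_{k,i},s''_{k,i}$ be the trackers at the ends of the three stages, and let $g_{k,i},g'_{k,i},g''_{k,i}$ be the minibatch gradients. Let $p_{k,i},c_{k,i}$ be the values tested in iteration $k$. Define
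$$\Gamma_k=\sum_{l\le k}\langle\nabla f(\bar x_l),\bar u_l\rangle,\qquad\Pi_k=f(x_0)-f(\bar x_{k+1}).$$

**Lemma 4** (Consensus errors).
$$\mathbb E\sum_{k\le N}\sum_i\Big(\|s_{k,i}-\bar g_k\|^2+\|s'_{k,i}-\bar g'_k\|^2+\|s''_{k,i}-\bar g''_k\|^2+\|u_{k,i}-\bar u_k\|^2+\|x_{k+1,i}-\bar x_{k+1}\|^2\Big)\le\varepsilon^2.$$

Call an alarm *false* if it is a disagreement alarm, a progress alarm with $\hat\Delta\ge2\Delta$, or a curvature alarm with $\hat L\ge\lambda L$.

**Lemma 5** (Accuracy of the tests). The error
$$X=\max_{i,\ k\le N}\big(|p_{k,i}-\Pi_k|+|p_{k,i}+c_{k,i}-\Gamma_k|\big)$$
satisfies $\mathbb EX\le Cq^{-3}\hat\Delta$. A false alarm occurs by iteration $N$ with probability at most $Cq^{-3}$.

**Lemma 6** (Cost of a run). We have $\mathbb E\sum_{k=1}^{N+1}z_k^2\le CM\sqrt{\hat\Delta\hat L}$. An energy alarm occurs by iteration $N$ with probability at most $C(q^{-3}+\nu^2\mathbb E[N]/M^2)$.

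*Proof.* Lemmas 3–6 are proved in Appendix C. ∎

These lemmas give the main result.

**Theorem 1.** Under Assumptions 1–3, for every $\delta\in(0,1]$ and every $T\ge1$, Algorithm 1 satisfies
$$\frac{\mathcal R_T}T\le C\sqrt{\frac{\lambda\Delta L\sigma^2}{nT}}+\frac BT, \tag{12}$$
where
$$B=Q^{C/\delta}+\frac{CQ^2}\delta\Big(D^2+\tau^\kappa+(\tau\ell)^{1+\delta}\Big).$$

*Proof.* *Short windows.* By Lemma 1 and Lemma 8(c) in Appendix A, the nodes holding a given label contribute at most $6K$ times (9) to $\mathcal R_T$. We have $K\nu^2\le4Q^2$, $\Delta L\le Q^2$, $Z\le Q^2q^2$ and $h\le2+D/K$. The contribution is thus at most
$$CQ^2\big(Kq^{10}+q^2D^2/K+q^2\tau^\kappa K^{1-\kappa}\big).$$
Each window has at most $(1+2\log_2q)^2\le Cq$ labels. We sum over the powers of two below $K_*$, using $q^{11}=K^\delta\le K$ and $\tau\le K_*$. The total is at most
$$C\delta^{-1}Q^2\big(K_*^{1+\delta}+D^2+\tau^\kappa\big). \tag{13}$$
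This also covers the first pause, since $\|\nabla f(x_0)\|_*^2\le2\Delta L$.

*One long window.* Say that a window is *reached* if one of its runs begins by round $T$, and condition on the history before its first run. By Lemma 3, a run and the following pause cost at most $18K\sum_{k=1}^{N+1}z_k^2$. By Lemma 6, the expectation of this cost is at most $CKM\sqrt{\hat\Delta\hat L}$.

Within a window, $\hat\Delta\hat L$ doubles from each run to the next. There are therefore at most $1+4\log_2q$ runs, and the sum of $\sqrt{\hat\Delta\hat L}$ over them is at most four times its last term.

Put $G=\sqrt{\lambda\Delta L}\in[1/Q,Q]$. Without a false alarm, $\hat\Delta\le4\Delta$ and $\hat L\le2\lambda L$ throughout, so the last term is at most $3G$. It is always at most $q$. By Lemma 5, some false alarm occurs with probability at most $Cq^{-2}$. Since $1/q\le G$, the expected cost of the window is at most $CGKM$.

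*All long windows.* Without a false alarm, no doubled guess exceeds $q$, so only an energy alarm can end the window. The values of $N$ in its runs add up to at most $H$. By Lemmas 5 and 6 and (11), the next window is reached with conditional probability at most
$$C\big(q^{-2}+S^2/(KM)^2\big).$$
For $C_0$ large, this is at most $1/8$ whenever $KM\ge C_1S$, with $C_1$ an absolute constant.

The product $KM$ grows by a factor between $2$ and $4$ from each window to the next. The expected costs are thus dominated by two geometric series, on either side of the first long window with $KM\ge C_1S$. Their sum is at most
$$CG\big(S+K_*^{1+\delta}\big). \tag{14}$$

Finally, $K_*^{1+\delta}\le(C_0Q)^{22/\delta}+(C_0\tau\ell)^{1+\delta}+1+S^{2/3}$. Comparing $S$ with $(Q^3/\delta)^3$ gives
$$\delta^{-1}Q^2S^{2/3}\le S/Q+Q^8/\delta^3\le GS+Q^{C/\delta}.$$
Adding (13) and (14) yields $\mathcal R_T\le CGS+B$, which is (12). ∎

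**Corollary 1.** Under the conditions of Theorem 1, the following hold.

(a) For fixed $Q$ and $\delta$, $B=\tilde O(\tau^2)$. If $A_t=A$ is symmetric and $\|A-J\|\le\rho<1$, then $B=\tilde O((1-\rho)^{-1-\delta})$.

(b) Let $m=1$, and let $\mathcal T$ be the set of rounds $t\le T$ at the beginning of which all nodes hold the same label. It contains all but $D(1+\log_2T)^3$ rounds, and the right-hand side of (12) also bounds
$$\frac1T\,\mathbb E\sum_{t\in\mathcal T}\Big[\|\nabla f(\bar x_t)\|^2+\frac{L^2}n\sum_i\|x_{t,i}-\bar x_t\|^2\Big].$$

*Proof.* (a) In general, $D\le C\tau\ell$. For symmetric $A$, a scaled Chebyshev polynomial in $A$ of degree at most $C\ln(2n)/\sqrt{1-\rho}$ is within $1/(2n)$ of $J$. All its entries are positive, so its degree bounds $D$, as in [25].

(b) In a round of $\mathcal T$ the bracket is at most $z_k^2$, the quantity summed in the proof of Theorem 1. Every other round lies within $D$ rounds of the first adoption of the current largest label. Only windows $K\le T$ occur, and they have at most $(1+\log_2T)^3$ labels in total. ∎

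**Remark 4.** For $m=1$, the first term of (12) is optimal up to an absolute constant once $nT\ge C\sigma^2/(\Delta L)$. By [8], if $\epsilon\le\sqrt{\Delta L}/C$ and the dimension is large enough, every randomized algorithm needs $\Omega(\Delta L\sigma^2\epsilon^{-4})$ stochastic gradients to reach $\mathbb E\|\nabla f\|\le\epsilon$. One machine can simulate $T$ rounds with $nT$ gradients and output a random $x_{t,i}$. We do not claim optimality for $m>1$.

We next bound the network term from below. Call an algorithm *symmetric* if all nodes run the same program, all internal randomness is common, and a node uses incoming messages only through their distribution under the weights $[A_t]_{ii'}$. This permits weighted averages, variances and maxima. The class contains GT, the algorithm of [1], and Algorithm 1 with common $\omega_{t,i}$.

**Theorem 2.** Let $d=1$, $\sigma=0$, $x_0=0$, $R>0$, $\Delta'\ge\Delta$, and let $\tau_0\ge8R/(\Delta L)$ be an integer. Consider an algorithm whose inputs do not depend on the network. Suppose that on a single node, with any identifier, it satisfies $\mathcal R_{\tau_0}\le R$ for every $L$-smooth cost with initial gap at most $\Delta'$.

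Then there are $L$-smooth local costs, with $f(0)-\inf f\le\Delta$, for which
$$\mathcal R_T\ge\frac{L^2\Delta'^2}{1024R}\,\tau_0^2\qquad\text{for all }T\ge\tau_0 \tag{15}$$
in each of the following cases.

(a) The number $n$ is even, $A_t=J$ when $\tau_0$ divides $t$, and $A_t=I_n$ otherwise. Here $\tau=\tau_0$. The algorithm may use private randomness, identifiers and messages of any size.

(b) The algorithm is symmetric, and the network is the ring on $8\tau_0$ nodes with weights $1/3$. Here $(1-\rho)^{-1}=\Theta(\tau_0^2)$.

*Proof.* See Appendix D. ∎

**Remark 5.** An algorithm that knows either network can average exactly in $O(\tau_0)$ rounds. On the ring it can use a polynomial in $A$ of degree $4\tau_0$. Gradient descent with stepsize $1/L$ then gives $\mathcal R_T=O(\Delta L\tau_0)$. In contrast, an $O(1/T)$ noiseless rate on one node means that $R$ does not depend on $\tau_0$, so (15) is quadratic in $\tau_0$. Corollary 1(a) matches case (a) up to logarithms, and matches the exponent in case (b) up to $\delta$. This is a price of adaptivity in the spirit of [27]. It concerns the cumulative measure (4), not a selected output.

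**Remark 6.** Superlinear dependence of the remainder on the problem constants is also unavoidable. Suppose that one algorithm satisfies $\mathcal R_T\le\Phi(\Delta,L)\tau^2$ on all noiseless problems. Then (15) gives $\Phi(\Delta,L)\Phi(\Delta',L)\ge L^2\Delta'^2/1024$, so $\Phi$ grows at least quadratically in the gap. The degree $C/\delta$ in Theorem 1 is much larger, and we have not optimized it.

## V. An example with sparse gradients

We give an analytical example and report no numerical experiments.

Consider a robust regression loss $F_i(x,\xi)=\varphi(\langle a,x\rangle,b)$ with $\xi=(a,b)$ and $x_0=0$. Let $0\le\varphi\le1$, and let its first two derivatives in the first argument be bounded by $1$. Suppose that $a\in[-1,1]^d$ has at most $s_0$ nonzero entries, and that entry $j$ is nonzero with probability at most $j^{-2}$. The data distributions may otherwise differ between nodes.

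Take $m=d$. Since $aa'\preceq s_0\,\mathrm{diag}(a_1^2,\dots,a_d^2)$, Assumptions 1 and 2 hold with $\Delta=1$, $L_j=s_0j^{-2}$ and $\sigma_j=j^{-1}$. On any network satisfying Assumption 3, Theorem 1 gives
$$\frac1{nT}\sum_{t,i}\mathbb E\|\nabla f(x_{t,i})\|_1^2\le C\sqrt{\frac{s_0\ln^3(2d)}{nT}}+\frac BT.$$
Here $Q\le Cs_0\ln^2(2d)$ and $\zeta\le\sqrt{s_0}$. For fixed $\delta$ and $s_0$, the entire bound is polylogarithmic in $d$, although no node knows the feature frequencies. Converting a Euclidean bound through $\|z\|_1^2\le d\|z\|^2$ would cost a factor $d$.

## VI. Conclusion

For smooth costs, bounded variance and doubly stochastic mixing, adaptive gradient tracking with restarts attains the tuned leading term without knowing any constant of the problem or the network. In time-averaged stationarity, the worst-case cost of an unknown time-varying network is a remainder quadratic in the mixing time, up to logarithms. It remains open to find the best dependence of this remainder on $\Delta$ and $L$, and to remove $\delta$ for fixed networks.

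## References

[1] D. Han, K. Liu, Y. Lin, Y. Xia, "Distributed adaptive gradient algorithm with gradient tracking for stochastic non-convex optimization," arXiv:2403.11557, 2024.

[2] J. Duchi, E. Hazan, Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *JMLR*, 2011.

[3] D. Kingma, J. Ba, "Adam: A method for stochastic optimization," *ICLR*, 2015.

[4] P. Di Lorenzo, G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[5] A. Nedić, A. Olshevsky, W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[6] G. Carnevale, F. Farina, I. Notarnicola, G. Notarstefano, "GTAdam: Gradient tracking with adaptive momentum for distributed online optimization," *IEEE Trans. Control Netw. Syst.*, 2023.

[7] X. Chen, B. Karimi, W. Zhao, P. Li, "On the convergence of decentralized adaptive gradient methods," arXiv:2109.03194.

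[8] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[9] Y. Lu, C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[10] X. Huang, K. Yuan, "Optimal complexity in non-convex decentralized learning over time-varying networks," arXiv:2211.00533.

[11] I. Kuruzov, G. Scutari, A. Gasnikov, "Achieving linear convergence with parameter-free algorithms in decentralized optimization," *NeurIPS*, 2024.

[12] J. Li, X. Chen, S. Ma, M. Hong, "Problem-parameter-free decentralized nonconvex stochastic optimization," arXiv:2402.08821.

[13] L. Pan, S. Yang, J. Yang, "NBCLT: Parameter-agnostic norm-ball clipped local training," arXiv:2610.17913.

[14] A. Attia, T. Koren, "How free is parameter-free stochastic optimization?" arXiv:2402.03126.

[15] A. Khaled, C. Jin, "Tuning-free stochastic optimization," *ICML*, 2024.

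[16] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao, "Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis," arXiv:2604.16888.

[17] W. Jiang, Y. Wang, S. Yang, L. Zhang, Z. Li, "Adaptive variance reduction across smoothness and noise conditions," arXiv:2610.13799.

[18] R. Jiang, D. Maladkar, A. Mokhtari, "Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization," arXiv:2406.04592.

[19] Y. Liu, R. Pan, T. Zhang, "AdaGrad under anisotropic smoothness," arXiv:2406.15244.

[20] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," *ICML*, 2020.

[21] A. Cutkosky, H. Mehta, F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[22] Z. Zhuang, A. Cutkosky, F. Orabona, "Surrogate losses for online learning of stepsizes in stochastic non-convex optimization," *ICML*, 2019.

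[23] R. Ward, X. Wu, L. Bottou, "AdaGrad stepsizes: Sharp convergence over nonconvex landscapes," *ICML*, 2019.

[24] M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, R. Ward, "The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance," *COLT*, 2022.

[25] F. Chung, V. Faber, T. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

[26] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980.

[27] Y. Carmon, O. Hinder, "The price of adaptivity in stochastic convex optimization," *COLT*, 2024.

## Appendix A: Auxiliary lemmas

**Lemma 7.** Let $g$ be a random vector with mean $\mu$ and $\mathbb E\|g-\mu\|_*^2\le\nu^2$. For every $b>0$,
$$\|\mu\|_*^2\,\mathbb P(\|g\|_*\le b)\le2(b+\nu)^2\,\mathbb E\min\{1,\|g\|_*^2/b^2\}.$$

*Proof.* Let $E=\{\|g\|_*\le b\}$, and let $w$ be the expectation on the right. Then $\mathbb P(E^c)\le w$ and
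$$\|\mu\|_*\mathbb P(E)=\big\|\mathbb E[g1_E]+\mathbb E[(g-\mu)1_{E^c}]\big\|_*\le(b+\nu)\sqrt w.$$
This proves the claim if $\mathbb P(E)\ge1/2$. Otherwise $w\ge1/2$, and Minkowski's inequality gives $\|\mu\|_*\sqrt{\mathbb P(E)}\le b+\nu$. ∎

**Lemma 8** (Basic relations). Every reference execution has the following properties.

(a) The identity $\sum_is_i=\sum_ig_i$ always holds. Also $\mathbf x_{k+1}=(P_k\otimes I_d)\mathbf x_k-\mathbf u_k$, where $P_k$ is the product of the $6K$ matrices of iteration $k$.

(b) $\sum_k\|u_{k,i}^{(j)}\|^2\le\lambda\eta^2$ for all $i,j$.

(c) $z_{k_0}^2\le2\Delta L$ and $\frac1n\sum_i\|\nabla f(x_{k,i})\|_*^2\le z_k^2$.

(d) $z_k\le z_l+2\sqrt{(k-l)Z}$ for $l\le k$.

*Proof.* Part (a) follows from the updates and double stochasticity.

For (b), $v_j$ stays in $[(M/m)^2,4M^2]$ in the iterations before the node's first alarm. Since $(v^+-v)/v^+\le\ln(v^+/v)$, these iterations contribute at most $\eta^2\ln(4m^2)$. The iteration of the alarm contributes at most $\eta^2$, and later steps vanish.

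For (c), all nodes are at $x_0$ in iteration $k_0$. Assumption 1 gives $\|\nabla f(x_0)\|_{\Lambda^{-1}}^2\le2\Delta$, and (2) gives the first claim. The second follows from $\|\nabla f(x)-\nabla f(y)\|_*\le\sqrt L\|x-y\|_\Lambda$ and Minkowski's inequality.

For (d), part (a) shows that each of the two terms of $z_k$ increases in one iteration by at most $(\frac Ln\sum_i\|u_{k,i}\|_\Lambda^2)^{1/2}$. By (b), the squares of these numbers add up to at most $Z$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*I: Proof of Lemma 1.* We prove two statements by induction on the rounds:

- a node with a label below $\pi$ has the values (6) in the reference execution;
- a node with label $\pi$ has the same values in both executions.

A node that ends Step 1 with a label below $\pi$ has heard only such labels. In the reference execution it is passive and averages the values (6). A node that ends Step 1 with label $\pi$ has heard only labels $\le\pi$. It reads each message as the reference value of the sender, so both executions perform the same update. A node that adopts $\pi$ in Step 5 takes the values (6), in agreement with the first statement. This completes the induction.

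Labels never decrease and are always relayed. Hence $\max_iW_i\le\min_iW_i+D$, which gives $k_1\le k_0+h$.

When a node first raises an alarm in the reference execution, the real node either raises it too or already holds a label above $\pi$. Within $D$ further rounds, all real nodes hold labels above $\pi$. ∎

*II: Proof of Lemma 2.* Let $I=\{k:k_1\le k<k_2\}$. In these iterations all nodes are active and no alarm occurs.

*Consensus error.* We claim that
$$\sum_{k\in I}r_k^2\le C(1+\tau/K)^\kappa Z. \tag{16}$$
By (3) and Lemma 8(a),
$$r_k\le\sum_{l<k}2^{-\lfloor6K(k-1-l)/\tau\rfloor}\Big(\frac Ln\sum_i\|u_{l,i}\|_\Lambda^2\Big)^{1/2}.$$
The weights add up to at most $2\lceil\tau/(6K)\rceil$. Young's convolution inequality and Lemma 8(b) give (16) with $\kappa=2$.

For $\kappa=1$, consider a round in which all nodes are active. By double stochasticity, $\sum_ie_i$ increases by exactly the decrease of $\|\mathbf y-\tilde{\mathbf y}\|^2$ in Step 2. Over an iteration $k\in I$, the increase is at least
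$$(1-\rho^{12K})\|\mathbf x_k-\tilde{\mathbf x}_k\|^2\ge\frac{\|\mathbf x_k-\tilde{\mathbf x}_k\|^2}{1+\tau/(12K)}.$$
On $I$ we have $\sum_ie_i\le n\eta^2$. Since $r_k^2\le L^2\|\mathbf x_k-\tilde{\mathbf x}_k\|^2/n$, (16) follows.

*Gradients.* Let $s_{k,i}$ and $g_{k,i}$ be the stage-1 values. For $k\ge k_1$, we have $\bar s_k=\bar g_k$. Given the past, $\bar g_k$ has mean $\mu_k=\frac1n\sum_i\nabla f_i(x_{k,i})$ and satisfies $\mathbb E\|\bar g_k-\mu_k\|_*^2\le\nu^2$.

No energy alarm occurs in $I$, so Minkowski's inequality gives
$$\sum_{k\in I}\|s_{k,i}\|_*^2\le\Big(\sum_j\Big(\sum_{k\in I}\|s_{k,i}^{(j)}\|^2\Big)^{1/2}\Big)^2\le4M^2.$$
By convexity, $\sum_{k\in I}\|\bar g_k\|_*^2\le4M^2$.

The event $\{k_1\le k\le k_2\}$ is determined before iteration $k$, and $k\in I$ implies $\|\bar g_k\|_*\le2M$. Applying Lemma 7 conditionally gives
$$\mathbb E\sum_{k\in I}\|\mu_k\|_*^2\le2(2M+\nu)^2\,\mathbb E\sum_{k_1\le k\le k_2}\min\Big\{1,\frac{\|\bar g_k\|_*^2}{4M^2}\Big\}\le4(2M+\nu)^2.$$
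Since $\|\mu_k-\nabla f(\bar x_k)\|_*\le r_k$, we have $z_k\le\|\mu_k\|_*+2r_k$. With (16), this bounds $\mathbb E\sum_{k\in I}z_k^2$ by the right-hand side of (9).

*Remaining iterations.* At most $2h$ indices in (9) lie outside $I$. For such an index $k$, if $k-h\in I$, Lemma 8(d) gives $z_k^2\le2z_{k-h}^2+8hZ$. Otherwise $k<k_1+h\le k_0+2h$, and Lemma 8(c), (d) give $z_k^2\le4\Delta L+16hZ$. The full sum is therefore at most
$$3\sum_{k\in I}z_k^2+8h\Delta L+32h^2Z.$$
Expectations were taken only over iterations $k\ge k_1$, so the conditional statement holds as well. ∎

## Appendix C: Proofs of Lemmas 3–6

*I: Proof of Lemma 3.* Suppose that a long window $K$ is first adopted in round $t_0$. This happens at the end of an iteration of window $K/2$. Thus $3K$ divides $t_0$, and the label is the smallest one with window $K$.

All nodes adopt this label by round $t_0+D$. Since $D+1\le3K$, the rounds $t_0+1,\dots,t_0+D+1$ lie in one iteration. Passive nodes raise no alarms, and mixing preserves the values (6). All nodes therefore become active together, with these values, after at most $6K$ rounds. For the first long window, $K\le2K_*$.

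In a run, alarms occur only at the end of a common iteration. The largest label adopted then reaches all nodes within $D$ rounds. In this time, no node with the old label finishes another iteration, and nodes with other new labels stay passive at $x_0$. The preceding argument now applies to the largest label, whose window is $K$ or $2K$. ∎

In the remaining proofs, $\{k\le N\}$ is determined before iteration $k$. By (7) and (11), the numbers $\lambda,L,M,\eta^{\pm1},Z$ and $H\nu^2$ are at most $Y^C$. By Lemma 2, so is $\mathbb E\sum_{k\le N}z_k^2$. Smoothness and Lemma 8(a), (b) give
$$\Pi_k\le\Delta,\qquad|\Gamma_k-\Pi_k|\le\tfrac12\sum_{l\le k}\|\bar u_l\|_\Lambda^2\le\tfrac12\lambda L\eta^2. \tag{17}$$

*II: Proof of Lemma 4.* Since $\|P_k-J\|\le1/2$, Lemma 8(a) gives
$$\sum_{k\le N}\|\mathbf x_{k+1}-\tilde{\mathbf x}_{k+1}\|^2\le4\sum_{k\le N}\|\mathbf u_k-\tilde{\mathbf u}_k\|^2. \tag{18}$$
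Also $\|\mathbf x_{k+1}-\mathbf x_k\|\le2\|\mathbf x_k-\tilde{\mathbf x}_k\|+\|\mathbf u_k\|$. Hence $\sum_{k\le N}\|\mathbf x_{k+1}-\mathbf x_k\|^2\le Cnm\lambda\eta^2$.

Number the stages $l=1,\dots,3N$. Let $\mathbf s_{[l]}$ and $\mathbf g_{[l]}$ be the values at the end of stage $l$, both zero for $l=0$. Each insertion of gradients is followed by $K$ mixing steps, so
$$\|\mathbf s_{[l]}-\tilde{\mathbf s}_{[l]}\|\le\theta\big(\|\mathbf s_{[l-1]}-\tilde{\mathbf s}_{[l-1]}\|+\|\mathbf g_{[l]}-\mathbf g_{[l-1]}\|\big).$$

If stage $l-1$ belongs to iteration $k$, all query points of node $i$ in stages $l-1$ and $l$ are within $\|u_{k,i}\|+\|x_{k+1,i}-x_{k,i}\|$ of $x_{k,i}$. The sampling noise in $\mathbf g_{[l]}$ has second moment at most $n\sigma^2/K\le n^2\nu^2$. Therefore
$$\mathbb E\sum_l\|\mathbf s_{[l]}-\tilde{\mathbf s}_{[l]}\|^2\le4\theta^2\,\mathbb E\sum_l\|\mathbf g_{[l]}-\mathbf g_{[l-1]}\|^2\le C\theta^2(n\zeta^2+nmZ+n^2H\nu^2)\le\varepsilon^2.$$
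Since $\bar s_{[l]}=\bar g_{[l]}$, this bounds the three tracker terms.

For the steps, fix a group and omit its index. Let $b_{k,i}$ be the value of $\sqrt v$ at node $i$ in iteration $k$. Then
$$u_{k,i}-u_{k,1}=\frac{\eta(s_{k,i}-s_{k,1})}{b_{k,1}}+u_{k,i}\frac{b_{k,1}-b_{k,i}}{b_{k,1}}.$$
We have $b_{k,1}\ge M/m$, and the triangle inequality gives $|b_{k,1}-b_{k,i}|^2\le\sum_{l\le N}\|s_{l,i}-s_{l,1}\|^2$. By Lemma 8(b),
$$\sum_{k\le N}\|u_{k,i}-u_{k,1}\|^2\le\frac{4\lambda\eta^2m^2}{M^2}\sum_{k\le N}\|s_{k,i}-s_{k,1}\|^2.$$
Summing over groups and nodes bounds the fourth term. The fifth follows from (18). ∎

*III: Proof of Lemma 5.* By the updates,
$$p_{k,i}=\sum_{l\le k}\langle s''_{l,i},u_{l,i}\rangle,\qquad p_{k,i}+c_{k,i}=\sum_{l\le k}\langle s'_{l,i},u_{l,i}\rangle.$$
Moreover,
$$\mathbb E\sum_{k\le N}(\|\bar g'_k\|^2+\|\bar g''_k\|^2)\le C\Big(\mathbb E\sum_{k\le N}z_k^2+Z+H\nu^2\Big)\le Y^C.$$

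We make two replacements. First, replace the summands by $\langle\bar g''_l,\bar u_l\rangle$ and $\langle\bar g'_l,\bar u_l\rangle$. Second, write each sample as a true gradient plus sampling noise, and replace $(x_{l,i},u_{l,i})$ by $(\bar x_l,\bar u_l)$ inside the true gradients. By Lemma 4 and the Cauchy–Schwarz inequality, the absolute errors, summed over all nodes and iterations, have expectation at most $\varepsilon$.

The step $\bar u_l$ is known before stages 2 and 3. In each of the two sums, the sampling noise therefore forms a martingale. Its conditional variances add up to at most
$$\sum_l\Big(\sum_j\nu_j\|\bar u_l^{(j)}\|\Big)^2\le\nu\sum_j\nu_j\sum_l\|\bar u_l^{(j)}\|^2\le\lambda\nu^2\eta^2.$$

The true gradients of stage 2 give exactly $\Gamma_k$. In stage 3 they give the average of the $K$ conditionally independent terms
$$\frac1n\sum_i\langle\nabla f_i(\bar x_l-\omega_{t,i}\bar u_l),\bar u_l\rangle.$$
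Each term has mean $f(\bar x_l)-f(\bar x_{l+1})$ and is within $\|\bar u_l\|_\Lambda^2$ of $\langle\nabla f(\bar x_l),\bar u_l\rangle$. Summing over $l\le k$ gives $\Pi_k$ plus a martingale of total variance at most $(\lambda L\eta^2)^2/K$.

Doob's inequality, together with $\eta\le q\hat\Delta$, $\eta^2\le q\hat\Delta$ and (11), yields
$$\mathbb EX\le C\big(\sqrt\lambda\,\nu\eta+\lambda L\eta^2/\sqrt K\big)+\varepsilon\le Cq^{-3}\hat\Delta.$$

Suppose that $X\le\hat\Delta/2$. By (17), a progress alarm then implies $\hat\Delta<2\Delta$. A curvature alarm implies $\hat\Delta<\lambda L\eta^2$, that is, $\hat L<\lambda L$. Neither is false.

Finally, the identity used for (16) gives $\sum_ie_i\le\sum_{k\le N}\|\mathbf x_k-\tilde{\mathbf x}_k\|^2$. A disagreement alarm thus has probability at most $\varepsilon^2/\eta^2$. Markov's inequality for $X$ completes the proof. ∎

*IV: Proof of Lemma 6.* We follow node $1$ and omit its index. Write $s_k=a_k+\beta_k$, where $a_k$ is the conditional mean given the history before iteration $k$.

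A product of $K$ consecutive matrices has entries at most $1/n+\theta\le2/n$. Hence $\beta_k^{(j)}$ has conditional second moment at most $\nu_j^2$. By Jensen's inequality, Lemma 4 and $\|\mu_k-\nabla f(\bar x_k)\|_*\le r_k$,
$$\mathbb E\sum_{k\le N}\big(\|a_k-\nabla f(\bar x_k)\|_*^2+r_k^2\big)\le\varepsilon^2. \tag{19}$$

*Descent.* We use decorrelated stepsizes, as in [23], [24]. Define
$$b_{k,j}=\sqrt{v_{k,j}},\qquad\hat b_{k,j}=\sqrt{v_{k-1,j}+\|a_k^{(j)}\|^2+\nu_j^2},$$
$$\psi_k=\sum_j\frac{\|a_k^{(j)}\|^2}{\hat b_{k,j}},\qquad\Psi_k=\sum_{l\le k}\psi_l.$$
Then
$$\frac{\langle a_k,u_k\rangle}\eta=\psi_k+\sum_j\frac{\langle a_k^{(j)},\beta_k^{(j)}\rangle}{\hat b_{k,j}}+\sum_j\frac{\langle a_k^{(j)},u_k^{(j)}\rangle}\eta\cdot\frac{\hat b_{k,j}-b_{k,j}}{\hat b_{k,j}}.$$

Since $\nu_j\le\hat b_{k,j}$, the middle term is a martingale difference with conditional variance at most $\nu\psi_k$.

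For the last term, $|\hat b_{k,j}-b_{k,j}|^2\le\|\beta_k^{(j)}\|^2+\nu_j^2$. By the Cauchy–Schwarz inequality and Lemma 8(b), the expected sum of its absolute values is at most
$$\sum_j\Big(2\lambda\nu_j\,\mathbb E\sum_{k\le N}\frac{\|a_k^{(j)}\|^2}{\hat b_{k,j}}\Big)^{1/2}\le\sqrt{2\lambda\nu\,\mathbb E\Psi_N}.$$

By (19) and Lemma 4, replacing $\langle a_k,u_k\rangle$ by $\langle\nabla f(\bar x_k),\bar u_k\rangle$ costs at most $\varepsilon$ in total expectation. Doob's inequality now gives
$$\mathbb E\max_{k\le N}|\Psi_k-\Gamma_k/\eta|\le4\sqrt{\lambda\nu\,\mathbb E\Psi_N}+\varepsilon. \tag{20}$$

The expectation $\mathbb E\Psi_N$ is finite because $N\le H$. By (17), $\Gamma_N/\eta\le\Delta/\eta+\lambda L\eta/2\le2q^2$. Thus (20) implies
$$\mathbb E\Psi_N\le Cq^2, \tag{21}$$
and by (11) the right-hand side of (20) is at most $C/q$.

There is no alarm before iteration $N$, so $\Gamma_{N-1}\le2\hat\Delta+X$. Since $\hat\Delta/\eta=\sqrt{\hat\Delta\hat L}\ge1/q$, Lemma 5 and (20) give
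$$\mathbb E\Psi_{N-1}\le C\sqrt{\hat\Delta\hat L}. \tag{22}$$

*Cost.* For $k<N$ we have $\|s_k\|_*\le2M$. The Cauchy–Schwarz inequality gives
$$\|a_k\|_*^2\le\psi_k\sum_j\hat b_{k,j}\le\psi_k(2M+\nu+\|a_k\|_*)\le\psi_k(5M+\|\beta_k\|_*).$$
Hence
$$\mathbb E\sum_{k<N}\|a_k\|_*^2\le5M\,\mathbb E\Psi_{N-1}+\nu\,\mathbb E\Psi_N.$$
By (19), (21) and (22), $\mathbb E\sum_{k<N}z_k^2\le CM\sqrt{\hat\Delta\hat L}$.

For the last two iterations, Lemma 8(c), (d) give
$$z_N^2+z_{N+1}^2\le C\Big(\sum_{k<N}z_k^2+\Delta L+Z\Big).$$
Since $\Delta L+Z\le2q^4=2M/q\le2M\sqrt{\hat\Delta\hat L}$, the first claim follows.

*Energy alarm.* For a sequence $w=(w_k)$, define the norm $\mathcal N(w)=\sum_j(\sum_{k\le N}\|w_k^{(j)}\|^2)^{1/2}$. At node $i$ we have $\sum_j\sqrt{v_j}\le M+\mathcal N(s_{\cdot,i})$. An energy alarm at any node therefore forces one of
$$\max_i\mathcal N(s_{\cdot,i}-s_{\cdot,1}),\qquad\mathcal N(\beta),\qquad\mathcal N(a)$$
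to exceed $M/3$.

The first has second moment at most $\varepsilon^2$ by Lemma 4. The second has second moment at most $\nu^2\mathbb E[N]$ by Minkowski's inequality. For the third,
$$\mathcal N(a)^2\le\Psi_N\sum_j\max_{k\le N}\hat b_{k,j}\le\Psi_N\big(3M+\mathcal N(a)\big).$$
So $\mathcal N(a)>M/3$ implies $\Psi_N>M/30$, which by (21) has probability at most $Cq^2/M=Cq^{-3}$. Markov's inequality for the first two quantities gives the second claim. ∎

## Appendix D: Proof of Theorem 2

The proof uses indistinguishability, a standard tool in distributed computing [26]. A lone node must travel quickly along a shallow slope. It will do the same when distant nodes hold costs that make this move harmful.

Put $\gamma=\sqrt{2R/\tau_0}$ and $b=\Delta'/(2\gamma)$. The hypothesis on $\tau_0$ gives $\gamma^2\le L\Delta/4$. Define $\phi$ by $\phi(0)=0$ and
$$\phi'(x)=\min\{0,\,-\gamma+L\max\{x-b,0\}\}.$$
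This function is $L$-smooth, and its initial gap is $\gamma b+\gamma^2/(2L)\le\Delta'$.

We have $|\phi'(x)|=\gamma$ for $x\le b$. A lone node with cost $\phi$ therefore spends, in expectation, at most $R/\gamma^2=\tau_0/2$ of the first $\tau_0$ rounds at such points. It spends at least $\tau_0/2$ of them at points $x>b$.

Give the cost $\phi$ to half of the nodes and $Lx^2/2$ to the others. Then $f(x)\ge-\gamma|x|/2+Lx^2/4$, so $f(0)-\inf f\le\gamma^2/(4L)\le\Delta$. Since $\gamma\le Lb/2$, every $x>b$ satisfies
$$f'(x)\ge(Lb-\gamma)/2\ge Lb/4.$$

In case (a), no node hears from another before round $\tau_0$. The first $\tau_0$ estimates of each node holding $\phi$ have the same law as on a lone node.

In case (b), place $\phi$ on an arc of $4\tau_0$ nodes and fix the common randomness. We claim that, at the beginning of round $t$, every node at distance at least $t$ from the quadratic costs has the state of a lone node. This holds for $t=1$. If it holds for $t$, a node at distance at least $t+1$ receives only copies of its own message, as a lone node does, so it holds for $t+1$. The $2\tau_0$ central nodes of the arc thus behave as lone nodes for $\tau_0$ rounds.

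In both cases this applies to at least a quarter of the nodes. Hence
$$\mathcal R_T\ge\frac14\cdot\frac{\tau_0}2\cdot\frac{L^2b^2}{16}=\frac{L^2\Delta'^2\tau_0^2}{1024R}.\qquad\blacksquare$$
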